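# On two-grid convergence estimates with optimal relaxation schedules

Claude

*Autonomous unpublished manuscript*

## SUMMARY

For a symmetric positive definite $n\times n$ matrix $A$, the identity of Falgout, Vassilevski and Zikatanov expresses the two-level and two-grid convergence factor $1-1/K$ in terms of the symmetrized smoother. We eliminate the smoother from this identity for relaxation of Gauss–Seidel type. The order of the steps and their relaxation parameters may be chosen freely, subject to a bound $\tau$ on the accumulated relaxation of each unknown ($\tau=m$ for $m$ ordinary sweeps). Let $K_\tau$ be the value of the identity with $A+\operatorname{diag}(A)/(4\tau)$ in place of the symmetrized smoother. Every such schedule has $K\ge\frac34K_\tau$. Conversely, one schedule of damped steps, of length $O(n)$ for fixed $\tau$ and $\varepsilon$, has $K\le(1+\varepsilon)K_\tau$ for all coarse spaces simultaneously. The constants $\frac34$ and $1$ are best possible. We also show that $40n$ undamped steps suffice for $K\le65K_1$. Nothing is assumed about the sparsity or the largest eigenvalue of $A$. The schedules are computed deterministically in polynomial time, though not at a practical cost.

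KEY WORDS: two-grid methods, two-level methods, sharp estimates, Gauss–Seidel relaxation, barrier method

## 1. Introduction

This paper gives a sharp two-level and two-grid convergence estimate in which the smoother no longer appears. Its starting point is the main theorem of Falgout, Vassilevski and Zikatanov [4, Theorem 4.1], a relative of the Xu–Zikatanov identity [15]. If the smoother acts on the range of $J$ and the coarse space is the range of $P$, that theorem gives the convergence factor as $1-1/K$, where

$$
K=\sup_{\mathbf v\ne0}\ \inf_{\mathbf v=J\mathbf w+P\mathbf x}\ \frac{\mathbf w^T\widetilde{\mathcal M}\mathbf w}{\mathbf v^TA\mathbf v}\tag{1.1}
$$

and $\widetilde{\mathcal M}$ is the symmetrized smoother. For Gauss–Seidel relaxation, $\widetilde{\mathcal M}$ depends on the order of the unknowns and on the number of sweeps. A large value of (1.1) therefore does not tell whether the coarse space or the smoother is at fault.

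Our main result, Theorem 4.1, answers this question. We consider all finite sequences of relaxation steps along the $N$ columns of $J$ whose *load*, the accumulated relaxation of a single column, is at most $\tau$. Let $K_\tau$ be the right-hand side of (1.1) with $\widetilde{\mathcal M}$ replaced by the explicit matrix $J^TAJ+D/(4\tau)$, where $D=\operatorname{diag}(J^TAJ)$. We prove that the infimum of $K$ over these sequences satisfies

$$
\tfrac34K_\tau\le\inf K\le K_\tau ,
$$

and that neither constant can be improved. The main point is that the upper bound is reached, up to a factor $1+\varepsilon$, by one sequence that does not depend on $P$ and has at most $C(\varepsilon)(1+\tau)N$ steps. The lower bound also applies, in the mean-square sense, to random and adaptive choices of the steps with expected load at most $\tau$ on each column. A variant with undamped steps holds with a larger absolute constant.

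The identity (1.1) has been extended to inexact coarse solvers [11, 17], to nonsymmetric matrices [10], and, in its subspace correction form, to composite quadratic minimization [19]. It has also been minimized over $P$ [2, 16]. In all of this work the smoother is given.

The closest two-grid result to ours is that of Zikatanov [18] (see also [16]), who replaces the symmetrized Gauss–Seidel smoother by $D$. The lower constant there is absolute, and our lower bound is an elementary refinement of it. The upper constant grows with the number of nonzero entries per row.

For general matrices, the order of relaxation has mostly been studied without a coarse space. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $D^{-1}A$. The bound for a sweep in arbitrary order involves $\lambda_{\max}\log n$ [12]. Oswald and Zhou [13] used the solution of the Kadison–Singer problem to find an order without the logarithm. Their energy reduction factor is

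$$
1-\frac{\omega(2-\omega)\lambda_{\min}}{(1+C_1\omega\lambda_{\max})^2},
$$

where $\omega$ is the relaxation parameter and $C_1$ is an absolute constant. For a single sweep the dependence on $\lambda_{\max}$ is real; see Sun and Ye [14] and Example 4.1. It disappears in expectation if the unknowns are drawn independently at random [6, 7, 9] or, by a recent result, reshuffled in every sweep [20]. Here it is removed for a fixed deterministic smoother, with or without a coarse space. To our knowledge this is new even in the one-level case, where $K_1=1+1/(4\lambda_{\min})$.

The construction adapts the barrier method of Batson, Spielman and Srivastava [1]. Step sizes inversely proportional to a leverage score relative to the barriers are used by Lee and Sun [8], and counting steps by the growth of a determinant is used in [3]. In those papers the vectors to be selected are given data. In our problem each step changes all the vectors available afterwards, and Lemma 3.1 provides the control of this change.

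Section 2 defines relaxation schedules and recalls the identity from [4]. Section 3 contains the two barrier lemmas. In Section 4 we prove the main theorem and specialize it to two-level hierarchical basis and two-grid methods. Section 5 applies it to spectral coarse spaces and to overlapping decompositions.

## 2. Preliminaries

Let $V=\mathbb R^n$, and consider $A\mathbf u=\mathbf f$ with $A$ symmetric positive definite (s.p.d.). We write $\|\mathbf v\|_X^2=\mathbf v^TX\mathbf v$, and $X\preceq Y$ if $Y-X$ is positive semidefinite. The interpolation matrix $P$ has full column rank $n_c<n$, and

$$
\pi_A=P(P^TAP)^{-1}P^TA .
$$

We allow $n_c=0$, in which case $\pi_A=0$.

The matrix $J=[\varphi_1,\dots,\varphi_N]$ has nonzero columns, which may be linearly dependent, as in [5]. We call $P$ *admissible* if $V=\operatorname{Range}(J)+\operatorname{Range}(P)$. This is the hypothesis of [4, Theorem 4.1]. We put

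$$
\mathcal A=J^TAJ,\qquad D=\operatorname{diag}(\mathcal A).
$$

The choice $J=I$ gives two-grid methods. A basis of a complement of $\operatorname{Range}(P)$ gives two-level hierarchical basis methods.

### 2.1. Schedules and the associated preconditioner

For $0<\omega<2$, the *step* $(i,\omega)$ is the update

$$
\mathbf u\leftarrow\mathbf u+\omega\,\frac{\varphi_i^T(\mathbf f-A\mathbf u)}{\varphi_i^TA\varphi_i}\,\varphi_i .
$$

**Definition 2.1 (Schedule and load).** *A schedule of length $L$ is a sequence of steps $\sigma=((i_1,\omega_1),\dots,(i_L,\omega_L))$. Its load on column $i$ is*

$$
\tau_i(\sigma)=\sum_{k:\,i_k=i}\frac{\omega_k}{2-\omega_k},
$$

*and its load is $\max_i\tau_i(\sigma)$.*

If all $\omega_k=1$, then $\tau_i$ is the number of visits to column $i$. Thus $m$ Gauss–Seidel sweeps, in any orders, have load $m$.

Let $S_\sigma$ be the error transfer operator of $\sigma$, and let $\sigma^*$ be the reversed schedule. Each step is self-adjoint and nonexpansive in the $A$-inner product, so $S_{\sigma^*}$ is the $A$-adjoint of $S_\sigma$.

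**Definition 2.2 (The constant $K(\sigma)$).** *The two-level method with schedule $\sigma$ has the error transfer operator $E=S_\sigma(I-\pi_A)S_{\sigma^*}$. We define $K(\sigma)\in[1,\infty]$ by*

$$
\|E\|_A=\|S_\sigma(I-\pi_A)\|_A^2=1-\frac1{K(\sigma)} .
$$

If $K(\sigma)$ is finite and $E=I-B^{-1}A$, then $K(\sigma)$ is the best constant $K$ in $A\preceq B\preceq KA$.

### 2.2. The symmetrized smoother of a schedule

Rescaling the columns of $J$ does not change the steps. **In the rest of this section, in Section 3, and in the proof of Theorem 4.1, we assume that $D=I$.** The coordinate vectors of $\mathbb R^N$ are denoted by $\mathbf c_i$.

Given any $\mathbf r\in\mathbb R^N$, set $\mathbf y_0=0$ and

$$
\xi_k=\omega_k\,\mathbf c_{i_k}^T(\mathbf r-\mathcal A\mathbf y_{k-1}),\qquad \mathbf y_k=\mathbf y_{k-1}+\xi_k\mathbf c_{i_k},\qquad k=1,\dots,L .
$$

Define $Y_\sigma$ by $Y_\sigma\mathbf r=\mathbf y_L$, and put

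$$
R_\sigma=I-\mathcal AY_\sigma,\qquad G_\sigma=Y_\sigma+Y_\sigma^T-Y_\sigma^T\mathcal AY_\sigma .
$$

Then $S_\sigma=I-JY_\sigma J^TA$, and consequently

$$
\|S_\sigma\mathbf e\|_A^2=\|\mathbf e\|_A^2-\mathbf r^TG_\sigma\mathbf r,\qquad \mathbf r=J^TA\mathbf e. \tag{2.1}
$$

If $G_\sigma$ is nonsingular, its inverse is the symmetrized smoother $\widetilde{\mathcal M}$ of [4].

**Lemma 2.1.** *The following statements hold for every schedule $\sigma$.*

1. *Appending the step $(i,\omega)$ adds $\omega(2-\omega)R_\sigma^T\mathbf c_i\mathbf c_i^TR_\sigma$ to $G_\sigma$. In particular, $G_\sigma\succeq0$.*
2. *Let $\mathbf y=Y_\sigma\mathbf r$ and $b=\mathbf r^TG_\sigma\mathbf r$. There are $b_i\ge0$ with $\sum_ib_i=b$ and $y_i^2\le\tau_i(\sigma)\,b_i$ for all $i$.*
3. $Y_{\sigma^*}=Y_\sigma^T$.

*Proof.* We have $b=2\mathbf r^T\mathbf y-\mathbf y^T\mathcal A\mathbf y$. Since $\mathcal A$ has unit diagonal, step $k$ increases this expression by

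$$
\omega_k(2-\omega_k)\big(\mathbf c_{i_k}^T(\mathbf r-\mathcal A\mathbf y_{k-1})\big)^2=\frac{2-\omega_k}{\omega_k}\,\xi_k^2 .
$$

This proves the first statement. Let $b_i$ be the sum of these increments over the steps with $i_k=i$. The second statement is the Cauchy–Schwarz inequality for $y_i=\sum_{k:\,i_k=i}\xi_k$.

For the third, let $F$ have the rows $\mathbf c_{i_k}^T$, let $\Omega=\operatorname{diag}(\omega_k)$, and let $\mathcal L$ be the strictly lower triangular part of $F\mathcal AF^T$. Then $Y_\sigma=F^T(\Omega^{-1}+\mathcal L)^{-1}F$. Reversing the steps replaces $\mathcal L$ by $\mathcal L^T$. □

### 2.3. The two-level identity

For an admissible $P$ and an s.p.d. $N\times N$ matrix $\mathcal N$, define

$$
K[\mathcal N]=\sup_{\mathbf v\neq0}\ \inf_{\mathbf v=J\mathbf w+P\mathbf x}\frac{\mathbf w^T\mathcal N\mathbf w}{\mathbf v^TA\mathbf v}.
$$

The next lemma is a restatement of [4, Theorem 4.1]. We include a proof because $\mathcal N$ need not come from a smoother.

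**Lemma 2.2.** *If $P$ is admissible, then*

$$
\frac1{K[\mathcal N]}=\min_{0\ne\mathbf e\in\operatorname{Range}(I-\pi_A)}\frac{(J^TA\mathbf e)^T\mathcal N^{-1}(J^TA\mathbf e)}{\mathbf e^TA\mathbf e}. \tag{2.2}
$$

*Proof.* Equip $\operatorname{Range}(I-\pi_A)$ with the $A$-inner product. The operator $F=(I-\pi_A)J\mathcal N^{-1/2}$ maps $\mathbb R^N$ onto this space, and its adjoint is $F^*\mathbf e=\mathcal N^{-1/2}J^TA\mathbf e$. The right-hand side of (2.2) is therefore $\lambda_{\min}(FF^*)$.

Put $\mathbf e=(I-\pi_A)\mathbf v$. We have $\mathbf v=J\mathbf w+P\mathbf x$ for some $\mathbf x$ if and only if $F\mathcal N^{1/2}\mathbf w=\mathbf e$. The minimum of $\mathbf w^T\mathcal N\mathbf w$ under this constraint is $\mathbf e^TA(FF^*)^{-1}\mathbf e$. Since $\|\mathbf v\|_A\ge\|\mathbf e\|_A$, with equality for $\mathbf v=\mathbf e$, we obtain $K[\mathcal N]=\lambda_{\max}((FF^*)^{-1})$. □

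By (2.1), $1/K(\sigma)$ is the minimum in (2.2) with $G_\sigma$ in place of $\mathcal N^{-1}$. Hence, for every admissible $P$,

$$
G_\sigma\succeq\mathcal N^{-1}\ \Rightarrow\ K(\sigma)\le K[\mathcal N],\qquad
G_\sigma\preceq\mathcal N^{-1}\ \Rightarrow\ K(\sigma)\ge K[\mathcal N]. \tag{2.3}
$$

## 3. Two barrier lemmas

The results of this section do not involve $P$. They hold for every positive semidefinite $\mathcal A$ with unit diagonal.

### 3.1. Auxiliary inequalities

The first inequality below limits the energy that a schedule can remove. The second shows that a schedule of bounded load cannot make a residual small without removing a corresponding amount of energy.

**Lemma 3.1.** *Let $\Lambda$ be a positive diagonal matrix with $\Lambda_{ii}\ge\tau_i(\sigma)$ for all $i$. For $0<\beta<1$ and $\delta>0$,*

$$
\beta\,G_\sigma\preceq\big(\mathcal A+(1-\beta)\Lambda^{-1}\big)^{-1}, \tag{3.1}
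$$

$$
\big(\delta^{-1}\mathcal A+\Lambda^{-1}\big)^{-1}\preceq2\delta\,G_\sigma+(1+\delta)R_\sigma^T\Lambda R_\sigma . \tag{3.2}
$$

*Proof.* Fix $\mathbf r$, and let $\mathbf y=Y_\sigma\mathbf r$, $\mathbf r'=R_\sigma\mathbf r$ and $b=\mathbf r^TG_\sigma\mathbf r$. Lemma 2.1 gives $\|\mathbf y\|_{\Lambda^{-1}}^2\le b$. Hence

$$
\beta b=b-(1-\beta)b\le2\mathbf r^T\mathbf y-\mathbf y^T\big(\mathcal A+(1-\beta)\Lambda^{-1}\big)\mathbf y .
$$

Maximizing the right-hand side over $\mathbf y$ proves (3.1).

Since $\mathbf r=\mathbf r'+\mathcal A\mathbf y$, we also have $b=2\mathbf y^T\mathbf r'+\|\mathbf y\|_{\mathcal A}^2$. Therefore

$$
\|\mathbf y\|_{\mathcal A}^2\le b+\|\mathbf r'\|_\Lambda^2+\|\mathbf y\|_{\Lambda^{-1}}^2\le2b+\|\mathbf r'\|_\Lambda^2 .
$$

For any $\mathbf z\in\mathbb R^N$,

$$
2\mathbf z^T\mathbf r=2\mathbf z^T\mathbf r'+2\mathbf z^T\mathcal A\mathbf y\le\|\mathbf z\|_{\Lambda^{-1}}^2+\|\mathbf r'\|_\Lambda^2+\delta^{-1}\|\mathbf z\|_{\mathcal A}^2+\delta\|\mathbf y\|_{\mathcal A}^2 .
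$$

Combining the last two estimates gives

$$
2\mathbf z^T\mathbf r-\mathbf z^T(\delta^{-1}\mathcal A+\Lambda^{-1})\mathbf z\le2\delta b+(1+\delta)\|\mathbf r'\|_\Lambda^2 .
$$

Maximizing over $\mathbf z$ proves (3.2). □

**Lemma 3.2.** *Let $G=G_\sigma$ be s.p.d., and let $\sigma^{[q]}$ consist of $q\ge1$ consecutive blocks $\sigma,\sigma^*,\sigma,\dots$. Then*

$$
G_{\sigma^{[q]}}\succeq\big(\mathcal A+q^{-1}G^{-1}\big)^{-1}.
$$

*Proof.* If $\sigma$ is followed by $\sigma'$, the resulting schedule has the matrix $Y_\sigma+Y_{\sigma'}(I-\mathcal AY_\sigma)$. By Lemma 2.1, the $Y$-matrix of any schedule followed by its reverse is therefore the $G$-matrix of that schedule.

The schedule $\sigma^{[q]}$ followed by its reverse is the $q$-fold repetition of $(\sigma,\sigma^*)$. Thus

$$
G_{\sigma^{[q]}}=\sum_{j=0}^{q-1}G(I-\mathcal AG)^j=G^{1/2}\sum_{j=0}^{q-1}(I-H)^j\,G^{1/2},\qquad H=G^{1/2}\mathcal AG^{1/2}.
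$$

By (3.1), $G^{-1}\succeq\beta\mathcal A$ for all $\beta<1$, so $0\preceq H\preceq I$. For $0\le x\le1$ we have $(1-x)^q\le(1+qx)^{-1}$, and hence $\sum_{j<q}(1-x)^j\ge(x+1/q)^{-1}$. Applying this inequality to $H$ completes the proof. □

In the two constructions below, $\sigma_k$ denotes the first $k$ steps, $G_k=G_{\sigma_k}$ and $R_k=R_{\sigma_k}$. Thus $G_0=0$ and $R_0=I$.

### 3.2. Damped steps

**Lemma 3.3.** *Let $0<\theta\le1/30$ and $0<s\le1$. There is a schedule $\sigma$ with all $\omega_k<1$, of length at most $24\,\theta^{-2}\log(2/\theta)\,N$ and load at most $(1+3\theta)s/4$, such that*

$$
(1+9\theta)\,G_\sigma\succeq\big(\theta^{-1}\mathcal A+s^{-1}I\big)^{-1}. \tag{3.3}
$$

*Proof.* Put $Q=(\mathcal A+s^{-1}I)^{-1}$ and $\eta=\theta/6$. Along with the steps we choose numbers $h_0,h_1,\dots>0$. We write $t_k=\sum_{j<k}h_j$ and $w_j=\omega_j(2-\omega_j)$. The two barriers are

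$$
Z_k=\theta Q+G_k-(1-\theta)\sum_{j<k}h_jR_j^TR_j,\qquad
g_{k,i}=\theta s+(1+\theta)t_k-\sum_{j\le k:\ i_j=i}w_j .
$$

We shall keep $Z_k$ positive definite and all $g_{k,i}$ positive. This holds for $k=0$.

*The selection rule.* Stop if $t_k\ge s$. Otherwise, let

$$
a_i=\mathbf c_i^TR_kZ_k^{-1}R_k^T\mathbf c_i,\qquad d_i=\frac1{g_{k,i}},\qquad \bar a=\sum_ia_i,\qquad \bar d=\sum_id_i .
$$

Choose $i$ to maximize $(a_i-d_i)/(a_i+d_i)$, and set

$$
w=\frac{\eta}{a_i+d_i},\qquad h=h_k=\frac{\eta}{\bar a+\bar d}.
$$

Since $t_k<s$, all $g_{k,j}$ are at most $2s$. Hence both $w$ and $h$ are at most $\theta s/3$. Append the step $(i,\omega)$ with $\omega=1-\sqrt{1-w}$. Then $\omega(2-\omega)=w$ and $0<\omega\le w$.

*Growth of the potential.* Consider

$$
\Psi_k=\log\det Z_k+\sum_j\log g_{k,j}.
$$

By Lemma 2.1,

$$
Z_k^{-1/2}Z_{k+1}Z_k^{-1/2}=I+U_+-U_-,
$$

where $U_+$ and $U_-$ are positive semidefinite with traces $wa_i$ and $(1-\theta)h\bar a$. Also $g_{k+1,j}=(1+\zeta_j)g_{k,j}$, where

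$$
\zeta_j=(1+\theta)hd_j\quad(j\ne i),\qquad \zeta_i=(1+\theta)hd_i-wd_i .
$$

The choice of $w$ and $h$ gives

$$
wa_i+wd_i=h\bar a+h\bar d=\eta. \tag{3.4}
$$

Thus all eigenvalues of $U_+-U_-$ and all $\zeta_j$ are at least $-\eta$. In particular, both barriers remain positive.

We now use $\log(1+x)\ge x-x^2$, valid for $x\ge-1/2$. The linear terms in $\Psi_{k+1}-\Psi_k$ add up to

$$
wa_i-(1-\theta)h\bar a+(1+\theta)h\bar d-wd_i
=\eta\left(\frac{a_i-d_i}{a_i+d_i}-\frac{\bar a-\bar d}{\bar a+\bar d}\right)+\theta\eta\ \ge\ \theta\eta .
$$

The inequality holds because $(\bar a-\bar d)/(\bar a+\bar d)$ is a weighted average of the quotients among which we chose the largest.

Since $\operatorname{tr}(U_+U_-)\ge0$, the quadratic terms satisfy

$$
\operatorname{tr}(U_+-U_-)^2+\sum_j\zeta_j^2\le(wa_i)^2+(h\bar a)^2+(wd_i)^2+(1+\theta)^2(h\bar d)^2\le3\eta^2,
$$

where we used (3.4). It follows that

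$$
\Psi_{k+1}-\Psi_k\ge\theta\eta-3\eta^2=\theta^2/12. \tag{3.5}
$$

*Load and length.* At every stage reached, $t_k\le(1+\theta/3)s$ and $\omega_j\le\theta/3$ for $j\le k$. We have $\omega_j/(2-\omega_j)=w_j/(2-\omega_j)^2$ and $(2-\omega_j)^2\ge4(1-\theta/3)$. Hence $g_{k,i}>0$ implies

$$
\tau_i(\sigma_k)\le\frac{\theta s+(1+\theta)(1+\theta/3)s}{4(1-\theta/3)}\le\frac{(1+3\theta)s}{4}.
$$

Now (3.1) with $\beta=3/4$ gives $G_k\preceq\frac43(1+3\theta)Q$, and so $Z_k\preceq2Q$. Moreover, $g_{k,i}\le2s$. Since $Z_0=\theta Q$ and $g_{0,i}=\theta s$, we obtain

$$
\Psi_k-\Psi_0\le2N\log(2/\theta).
$$

By (3.5), the construction stops after $L\le24\,\theta^{-2}\log(2/\theta)N$ steps.

*The lower bound for $G=G_L$.* Let

$$
W=\frac{s}{t_L}\sum_{k<L}h_kR_k^TR_k .
$$

Since $t_L\ge s$ and $Z_L$ is positive definite,

$$
(1-\theta)W\preceq G+\theta Q. \tag{3.6}
$$

Apply (3.2) to each $\sigma_k$, $k<L$, with $\Lambda=sI$. Use $G_k\preceq G$, and average with the weights $h_k/t_L$. This gives

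$$
\big(\delta^{-1}\mathcal A+s^{-1}I\big)^{-1}\preceq2\delta G+(1+\delta)W\qquad\text{for all }\delta>0. \tag{3.7}
$$

For $\delta=1$ this reads $Q\preceq2G+2W$. Substitution in (3.6) yields $(1-3\theta)W\preceq(1+2\theta)G$. Finally, (3.7) with $\delta=\theta$ proves (3.3), because

$$
2\theta+\frac{(1+\theta)(1+2\theta)}{1-3\theta}\le1+9\theta\qquad\text{for }\theta\le\tfrac1{30}.\qquad\square
$$

### 3.3. Undamped steps

When all $\omega_k=1$, we do not control the individual loads. Instead, we let the matrix $\Lambda$ in Lemma 3.1 follow them.

**Lemma 3.4.** *There is a schedule $\sigma$ of length $40N$, with all $\omega_k=1$, such that*

$$
64\,G_\sigma\succeq\big(\mathcal A+\tfrac1{40}I\big)^{-1}.
$$

*Proof.* Put $m=40$, $Q=(\mathcal A+m^{-1}I)^{-1}$ and $\Lambda_k=\operatorname{diag}(m+\tau_i(\sigma_k))$. For $k\le mN$,

$$
\operatorname{tr}\Lambda_k\le2mN,\qquad Q\preceq(\mathcal A+\Lambda_k^{-1})^{-1}. \tag{3.8}
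$$

We keep $Z_k=G_k-\mu_kQ$ positive definite, starting from $\mu_0=-1/64$.

For $k<mN$, choose $i$ to maximize $a_i=\mathbf c_i^TR_kZ_k^{-1}R_k^T\mathbf c_i$, denote the maximum by $a$, and append the step $(i,1)$. With $\Delta=1/(16mN)$, set

$$
\mu_{k+1}=\begin{cases}\mu_k+\Delta,&a\le1/2,\\ \mu_k,&a>1/2.\end{cases}
$$

In particular, $-1/64\le\mu_k\le1/16$ throughout.

If $a>1/2$, then $Z_{k+1}\succeq Z_k$, and $\log\det Z_k$ increases by $\log(1+a)>2/5$.

Suppose that $a\le1/2$. By (3.8) and (3.2) with $\delta=1$,

$$
Q\preceq2Z_k+2\mu_kQ+2R_k^T\Lambda_kR_k,
$$

and therefore $Q\preceq4Z_k+4R_k^T\Lambda_kR_k$. Taking the trace against $Z_k^{-1}$ gives

$$
u:=\Delta\operatorname{tr}(Z_k^{-1}Q)\le\Delta\,(4N+8mNa)=\frac1{4m}+\frac a2<\frac13 .
$$

Hence $Z_k-\Delta Q$ is positive definite, with determinant at least $(1-u)\det Z_k$. Its inverse dominates $Z_k^{-1}$, so adding $R_k^T\mathbf c_i\mathbf c_i^TR_k$ multiplies the determinant by at least $1+a$. Thus $Z_{k+1}$ is positive definite, and

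$$
\log\frac{\det Z_{k+1}}{\det Z_k}\ge\log(1-u)+\log(1+a)\ge-\frac43u+\frac23a\ge-\frac1{3m}.
$$

Next we bound the final determinant. Write $\Lambda=\Lambda_{mN}$. By (3.1) with $\beta=3/4$ and by (3.8),

$$
Z_{mN}\preceq\Big(\frac{16}3+\frac1{64}\Big)(\mathcal A+\Lambda^{-1})^{-1}\preceq6\,(\mathcal A+\Lambda^{-1})^{-1}.
$$

The determinant of $\mathcal A+\operatorname{diag}(d_i)$ is affine in each $d_i$, and its coefficients are principal minors of $\mathcal A$, which are nonnegative. Together with the arithmetic–geometric mean inequality, this shows that

$$
\det(\mathcal A+m^{-1}I)\le\prod_i\frac{\Lambda_{ii}}m\cdot\det(\mathcal A+\Lambda^{-1})\le2^N\det(\mathcal A+\Lambda^{-1}).
$$

Therefore $\det Z_{mN}\le12^N\det Q=768^N\det Z_0$.

Let $\nu$ be the number of steps with $a>1/2$. We have shown that $\frac25\nu-\frac13N\le N\log768$, and so $\nu<20N$. At least $20N$ steps thus increase $\mu_k$, which gives

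$$
\mu_{mN}\ge-\frac1{64}+20N\Delta=\frac1{64}.
$$

Since $Z_{mN}$ is positive definite, the lemma follows. □

## 4. Spectral equivalence results for optimal schedules

For $\tau>0$ and an admissible $P$, define

$$
K_\tau=K\Big[\mathcal A+\frac{D}{4\tau}\Big]=\sup_{\mathbf v\ne0}\ \inf_{\mathbf v=J\mathbf w+P\mathbf x}\frac{\|J\mathbf w\|_A^2+\frac1{4\tau}\|\mathbf w\|_D^2}{\|\mathbf v\|_A^2}. \tag{4.1}
$$

This quantity does not change when the columns of $J$ are rescaled.

**Theorem 4.1.** *Let $A$ be s.p.d., let $J$ have $N$ nonzero columns, and let $\tau>0$.*

**(a)** *For every admissible $P$, every schedule of load at most $\tau$ satisfies*

$$
K(\sigma)\ge\tfrac34K_\tau .
$$

*More generally, there is a nonzero $\mathbf e_*\in\operatorname{Range}(I-\pi_A)$ such that every random schedule with $\mathbb E\,\tau_i(\sigma)\le\tau$ for all $i$ satisfies*

$$
\mathbb E\,\|S_\sigma\mathbf e_*\|_A^2\ge\Big(1-\frac4{3K_\tau}\Big)\|\mathbf e_*\|_A^2. \tag{4.2}
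$$

**(b)** *For $0<\varepsilon\le1$ there is a schedule of load at most $\tau$, with all $\omega_k<1$, such that*

$$
K(\sigma)\le(1+\varepsilon)K_\tau\qquad\text{for every admissible }P .
$$

*Its length is at most $C\,(\tau+\varepsilon^{-2})\,\varepsilon^{-2}\log(2/\varepsilon)\,N$, where $C$ is an absolute constant.*

**(c)** *If $\tau$ is an integer, there is a schedule of length $40\tau N$, with all $\omega_k=1$, such that*

$$
K(\sigma)\le65K_\tau\qquad\text{for every admissible }P .
$$

*Proof.* Normalize $D=I$, and write $\mathcal M_\tau=\mathcal A+I/(4\tau)$.

(a) By (3.1) with $\Lambda=\tau I$ and by (2.3), every schedule of load at most $\tau$ satisfies

$$
K(\sigma)\ge K\Big[\beta\mathcal A+\frac{\beta(1-\beta)}{\tau}D\Big],\qquad0<\beta<1. \tag{4.3}
$$

The choice $\beta=3/4$ gives the first assertion.

For the second, let $\mathbf e_*$ attain the minimum in (2.2) for $\mathcal N=\mathcal M_\tau$. Put $\mathbf r=J^TA\mathbf e_*$, $\mathbf y=Y_\sigma\mathbf r$ and $b=\mathbf r^TG_\sigma\mathbf r$. By (2.1), $b\le\|\mathbf e_*\|_A^2$. Lemma 2.1 and the Cauchy–Schwarz inequality give $(\mathbb E|y_i|)^2\le\tau\,\mathbb Eb_i$. Thus $\bar{\mathbf y}=\mathbb E\mathbf y$ exists, and $\bar{\mathbf y}^T\bar{\mathbf y}\le\tau\,\mathbb Eb$. Jensen's inequality gives $\mathbb Eb\le2\mathbf r^T\bar{\mathbf y}-\bar{\mathbf y}^T\mathcal A\bar{\mathbf y}$. Hence

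$$
\tfrac34\,\mathbb Eb\le2\mathbf r^T\bar{\mathbf y}-\bar{\mathbf y}^T\mathcal M_\tau\bar{\mathbf y}\le\mathbf r^T\mathcal M_\tau^{-1}\mathbf r=\frac{\|\mathbf e_*\|_A^2}{K_\tau},
$$

and (4.2) follows from (2.1).

(b) Set

$$
\theta=\frac{\varepsilon}{30},\qquad q=\big\lceil\max\{40\varepsilon^{-2},\,4\tau\}\big\rceil,\qquad s=\frac{4\tau}{(1+3\theta)q}\le1 .
$$

Let $\sigma'$ be the schedule of Lemma 3.3, and take $\sigma=(\sigma')^{[q]}$. Its load is at most $q(1+3\theta)s/4=\tau$. Its length is at most $24q\,\theta^{-2}\log(2/\theta)N$, which is of the stated form. Lemma 3.2 and (3.3) give

$$
G_\sigma^{-1}\preceq\Big(1+\frac{1+9\theta}{\theta q}\Big)\mathcal A+\frac{(1+9\theta)(1+3\theta)}{4\tau}\,I\preceq(1+\varepsilon)\mathcal M_\tau .
$$

Here we used $(1+9\theta)/(\theta q)\le39/(\varepsilon q)\le\varepsilon$ and $(1+9\theta)(1+3\theta)\le1+13\theta$. The assertion follows from (2.3).

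(c) Let $\sigma'$ be the schedule of Lemma 3.4, and take $\sigma=(\sigma')^{[\tau]}$. By Lemma 3.2,

$$
G_\sigma^{-1}\preceq\Big(1+\frac{64}\tau\Big)\mathcal A+\frac8{5\tau}I\preceq65\,\mathcal M_\tau ,
$$

and (2.3) applies again. □

The law of $\sigma$ in (4.2) is arbitrary and may depend on $\mathbf e_*$. The bound therefore covers independent sampling, reshuffling, and rules that choose the steps from the current residual, provided that the expected loads are at most $\tau$.

**Corollary 4.1.** *For every admissible $P$, the infimum over all schedules of load at most $\tau$ satisfies*

$$
\tfrac34K_\tau\le\inf_\sigma K(\sigma)\le K_\tau .
$$

*As absolute constants, $\frac34$ and $1$ are best possible.*

*Proof.* The bounds follow from parts (a) and (b). For sharpness, take $A=J=I$ of order two and $P=(0,1)^T$. Then $K_\tau=1+1/(4\tau)$. The single step $(1,\frac23)$ has load $\frac12$ and $K(\sigma)=\frac98=\frac34K_{1/2}$. On the other hand, $K(\sigma)\ge1$ for every schedule, while $K_\tau\to1$ as $\tau\to\infty$. □

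**Remark 4.1.** Since $I-S_\sigma$ has rank at most $L$, a schedule with $L<n-n_c$ has $K(\sigma)=\infty$. For $J=I$, $n_c\le n/2$, and fixed $\tau$ and $\varepsilon$, the lengths in Theorem 4.1 are thus of optimal order.

**Remark 4.2.** We note three limitations.

1. Given $\mathcal A$, each selection in Section 3 takes $O(N^3)$ arithmetic operations, comparisons and square roots. For fixed $\varepsilon$, the block $\sigma'$ is thus found in $O(N^4)$ operations, which exceeds the cost of a direct solve. We have not optimized the constants in the lengths.
2. The length counts steps, and one column may be visited many times. For $J=I$ and fixed $\tau$ and $\varepsilon$, the work is that of a bounded number of sweeps if the rows of $A$ have comparable numbers of nonzero entries, for example if $A$ is dense.
3. Part (c) asserts no bound on the load beyond the one implied by the length.

### 4.1. The two-level hierarchical basis case

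Let $J=S$, where $[S,\,P]$ is square and invertible. Put $A_s=S^TAS$ and $D_s=\operatorname{diag}(A_s)$. Let $\gamma<1$ be the cosine of the angle between $\operatorname{Range}(S)$ and $\operatorname{Range}(P)$ in the $A$-inner product. The estimate in [4, Theorem 4.2] contains the factor $\lambda_{\max}(A_s^{-1}\widetilde M_s)$, where $\widetilde M_s$ is the symmetrized smoother for $A_s$. This factor can now be made explicit.

**Theorem 4.2.** *The schedule of Theorem 4.1(b) satisfies*

$$
K(\sigma)\le\frac{1+\varepsilon}{1-\gamma^2}\left(1+\frac1{4\tau\,\lambda_{\min}(D_s^{-1}A_s)}\right).
$$

*Proof.* If $\mathbf v=S\mathbf w+P\mathbf x$, then $(1-\gamma^2)\|S\mathbf w\|_A^2\le\|\mathbf v\|_A^2$. Also $\|\mathbf w\|_{D_s}^2\le\|S\mathbf w\|_A^2/\lambda_{\min}(D_s^{-1}A_s)$. Insert both inequalities in (4.1). □

### 4.2. The two-grid case

Let $J=I$, so that $N=n$, $D=\operatorname{diag}(A)$, and every $P$ is admissible. Let $\pi_\tau$ be the projection onto $\operatorname{Range}(P)$ that is orthogonal with respect to $M_\tau=A+D/(4\tau)$. Then

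$$
K_\tau=\sup_{\mathbf v\ne0}\frac{\|(I-\pi_\tau)\mathbf v\|_{M_\tau}^2}{\|\mathbf v\|_A^2}. \tag{4.4}
$$

This is the counterpart of [4, Theorem 4.3]. It leads to necessary and sufficient conditions that involve only $A$ and $P$.

**Theorem 4.3.** *Suppose that a map $\Pi:V\to\operatorname{Range}(P)$ satisfies*

$$
\|\mathbf v-\Pi\mathbf v\|_A^2\le\kappa_1\|\mathbf v\|_A^2,\qquad\|\mathbf v-\Pi\mathbf v\|_D^2\le\kappa_2\|\mathbf v\|_A^2\qquad\text{for all }\mathbf v. \tag{4.5}
$$

*Then the schedule of Theorem 4.1(b) has*

$$
K(\sigma)\le(1+\varepsilon)\Big(\kappa_1+\frac{\kappa_2}{4\tau}\Big).
$$

*Conversely, if some schedule of load at most $\tau$ has $K(\sigma)\le K<\infty$, then (4.5) holds with $\Pi=\pi_\tau$, $\kappa_1=\frac43K$ and $\kappa_2=\frac{16}3\tau K$.*

*Proof.* The choice $P\mathbf x=\Pi\mathbf v$ in (4.1) gives $K_\tau\le\kappa_1+\kappa_2/(4\tau)$. For the converse, Theorem 4.1(a) gives $K_\tau\le\frac43K$, and (4.4) bounds each of the two terms. □

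The next example uses a matrix from [14]. It shows that one Gauss–Seidel sweep cannot replace our schedules, however it is ordered.

**Example 4.1.** *Let $A=\frac12(I+\mathbf 1\mathbf 1^T)$, where $\mathbf 1$ is the vector of ones, and let $n=2q(n_c+1)$ for an integer $q\ge1$. For every $P$ with $n_c$ columns, $K_1\le\frac32$. However, one Gauss–Seidel sweep in any order has $K(\sigma)\ge q^2/12$.*

*Proof.* Since $D=I\preceq2A$, the choice $\mathbf x=0$ in (4.1) gives $K_1\le\frac32$.

By symmetry, we may number the unknowns in the order of the sweep. Let $\mathcal L$ be the strictly lower triangular matrix of ones. Then $Y_\sigma=(I+\frac12\mathcal L)^{-1}$ and $G_\sigma=Y_\sigma^TY_\sigma$, so that

$$
\mathbf v^TG_\sigma^{-1}\mathbf v=\|(I+\tfrac12\mathcal L^T)\mathbf v\|^2 .
$$

Divide the indices into $n_c+1$ consecutive groups of size $2q$. Let $\mathbf v_j$ equal $-1$ on the first half of group $j$, $+1$ on its second half, and zero elsewhere. These vectors are $A$-orthogonal, and $\|\mathbf v_j\|_A^2=q$. The vector $(I+\frac12\mathcal L^T)\mathbf v_j$ is supported in group $j$, and its squared norm is at least $\sum_{l=1}^ql^2/4\ge q^3/12$.

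Hence $\mathbf v^TG_\sigma^{-1}\mathbf v\ge(q^2/12)\|\mathbf v\|_A^2$ on the span of the $\mathbf v_j$. This span contains a nonzero vector that is $G_\sigma^{-1}$-orthogonal to $\operatorname{Range}(P)$. Using this vector in $K(\sigma)=K[G_\sigma^{-1}]$ proves the claim. □

## 5. Spectral coarse spaces and overlapping decompositions

In the following two situations, $K_\tau$ can be evaluated, and the optimal constant is determined up to an additive error of $\frac12$.

The first is the joint choice of the smoother and the coarse space. For a fixed smoother, the best coarse space is spanned by eigenvectors of $\widetilde M^{-1}A$ [2, 16]. When the schedule may also vary, the eigenvectors of $D^{-1}A$ are nearly optimal.

**Theorem 5.1.** *Let $J=I$, let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $D^{-1}A$, and put $\lambda=\lambda_{n_c+1}$. For every $P$ with $n_c$ columns and every schedule of load at most $\tau$,*

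$$
K(\sigma)\ge\frac12+\frac1{4\tau\lambda}.
$$

*If the columns of $P$ are the first $n_c$ eigenvectors, the schedule of Theorem 4.1(b) has*

$$
K(\sigma)\le(1+\varepsilon)\Big(1+\frac1{4\tau\lambda}\Big).
$$

*Proof.* Let $\mathcal N=\frac12A+D/(4\tau)$. The span of the first $n_c+1$ eigenvectors contains a nonzero $\mathbf v$ that is $\mathcal N$-orthogonal to $\operatorname{Range}(P)$. Therefore

$$
K[\mathcal N]\ge\frac{\|\mathbf v\|_{\mathcal N}^2}{\|\mathbf v\|_A^2}\ge\frac12+\frac1{4\tau\lambda}.
$$

The lower bound follows from (4.3) with $\beta=1/2$. For the upper bound, the spectral projection onto $\operatorname{Range}(P)$ satisfies (4.5) with $\kappa_1=1$ and $\kappa_2=1/\lambda$. □

The second situation is a decomposition $V=V_1+\dots+V_p$, with arbitrary overlap and no separate coarse correction. Let the columns of $J$ consist of an $A$-orthonormal basis of each $V_j$, so that $N=\sum_j\dim V_j$. An exact correction on $V_j$ equals a sequence of undamped steps along its basis. A multiplicative Schwarz method that visits each subspace at most $\tau$ times is therefore a schedule of load at most $\tau$. Define the stability constant

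$$
\kappa=\sup_{\mathbf v\ne0}\ \inf_{\mathbf v=\sum_j\mathbf v_j,\ \mathbf v_j\in V_j}\frac{\sum_j\|\mathbf v_j\|_A^2}{\|\mathbf v\|_A^2}.
$$

**Theorem 5.2.** *In this setting, with $n_c=0$, every schedule of load at most $\tau$ has*

$$
K(\sigma)\ge\frac12+\frac\kappa{4\tau}.
$$

*The schedule of Theorem 4.1(b), which relaxes individual basis vectors, has*

$$
K(\sigma)\le(1+\varepsilon)\Big(1+\frac\kappa{4\tau}\Big).
$$

*Proof.* Here $D=I$. If $\mathbf v=J\mathbf w$ and $\mathbf v=\sum_j\mathbf v_j$ is the corresponding decomposition, then $\|\mathbf w\|_{\mathcal A}=\|\mathbf v\|_A$ and $\mathbf w^T\mathbf w=\sum_j\|\mathbf v_j\|_A^2$. Hence

$$
K\Big[\alpha\mathcal A+\frac D{4\tau}\Big]=\alpha+\frac\kappa{4\tau}\qquad\text{for all }\alpha>0 .
$$

Apply (4.3) with $\beta=1/2$ and Theorem 4.1(b). □

Neither a coloring of the subspaces nor a strengthened Cauchy–Schwarz inequality enters this estimate.
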